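\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rrt}{{\tt RRT}\xspace}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dU}{\mathbb{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\xgoal}{x_{\mathrm{goal}}}
\newcommand{\xrand}{x_{\mathrm{rand}}}
\newcommand{\xnear}{x_{\mathrm{near}}}
\newcommand{\Xgoal}{\X_{\mathrm{goal}}}
\newcommand{\Tprop}{T_{\mathrm{prop}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\depth}{depth}
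\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Probabilistic completeness of kinodynamic RRT\\
on low-dimensional reachable sets:\\
When does the ambient dimension matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard bound on the running time of the Rapidly-exploring Random Tree (RRT) with forward propagation is exponential in the number $d$ of state coordinates. Many systems, however, move on a set of much smaller dimension $m$, which the planner does not know. We ask whether RRT pays for $d$ or for $m$.

We consider Lipschitz systems with a convex $D$-dimensional control set, whose reachable states lie in a bounded $m$-dimensional set of H\"older smoothness $s$. States are sampled from a log-concave distribution with bounded variance in every direction. If the halfspace depth of this distribution is bounded below near a solution, then the failure probability decays exponentially, with constants independent of $d$. For clearance and goal radius $\delta$, and with the other parameters fixed, the expected number of iterations is $O(\delta^{-(m+D+1)})$ for $s>2$, polynomial in $1/\delta$ for $s=2$, and $\exp(O(\delta^{-m(2-s)/s}))$ for $1\le s<2$. For $m\ge2$ we give examples, with $d$ and the maximal propagation time polynomial in $1/\delta$, showing that the last exponent is optimal and that the degree for $s=2$ must depend on the curvature bound.

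The depth condition cannot be dropped: with uniform samples from the unit ball, RRT can need $e^{\Omega(d)}$ iterations to move along a straight segment. In a bounded free space the condition can always be met, by sampling from a cube whose side is a constant multiple of the Euclidean diameter.
\end{abstract}

\begin{IEEEkeywords}
Motion and Path Planning, Constrained Motion Planning
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{or} a quarter of a century, the \emph{Rapidly-exploring Random Tree} (\rrt) of LaValle and Kuffner~\cite{LK01} has been a standard tool for planning with dynamics. In its forward-propagating form it draws a random state, selects the nearest vertex of its tree, and simulates a random control from that vertex for a random duration. It needs no steering function, so a simulator can be used as a black box.

The state of a simulator is often highly redundant. A linkage may be stored as the poses and velocities of all its links, although closed loops leave it few degrees of freedom. A deformable body may have thousands of coordinates and move in a handful of modes. In such cases the state lies in $\dR^d$, while the reachable states lie in, or close to, a set of dimension $m\ll d$. The tree stays on this set automatically. The random samples almost never come near it.

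Kleinbort, Solovey, Littlefield, Bekris and Halperin~\cite{KSLBH19} proved that this algorithm is probabilistically complete (PC) for Lipschitz systems, with a failure probability that decays exponentially in the number of iterations. The dimension $d$ enters their kinodynamic proof in one place. To guarantee that a vertex in a given ball of radius $r$ is selected, they wait for a sample in the concentric ball of radius $r/5$~\cite[Lemma~4]{KSLBH19}. For the systems above this wait is exponential in $d$.

A sample can select a vertex without being close to it, though. It is therefore natural to ask whether the dependence on $d$ belongs to the proof or to the algorithm. \emph{Does \rrt adapt to the dimension of the reachable set without being told what that set is?}

\subsection{Contribution}
We show that the answer depends on two features of the problem. One is the \emph{halfspace depth} of the solution, which measures how central it is in the sampling distribution. The other is the smoothness $s$ of the $m$-dimensional set that contains the reachable states.

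Suppose that the sampling distribution is log-concave with bounded directional variance, that the control set is a convex body in $\dR^D$, and that the depth is bounded below near a solution. Let $\delta$ be the smaller of the clearance and the goal radius. Theorem~\ref{thm:pc} gives the following bounds on the expected number of iterations.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Smoothness & Iterations\\
\hline
$s>2$ & $O(\delta^{-(m+D+1)})$\\
$s=2$ & $\delta^{-O(1)}$\\
$1\le s<2$ & $\exp\big(O(\delta^{-m(2-s)/s})\big)$\\
\hline
\end{tabular}
\end{center}
The hidden constants depend on the other parameters of the problem, including the size and regularity of the reachable set, but not on $d$.

The change at $s=2$ is a property of the algorithm. For $m\ge2$, Theorem~\ref{thm:rough} matches the third bound up to the constant in the exponent, and shows that the degree in the second must grow with the curvature bound. In these examples $d$ and the maximal propagation time are polynomial in $1/\delta$.

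A depth condition is needed as well. With the usual uniform sampling of the state space, \rrt can take exponentially many iterations in $d$ when $m=1$ (Theorem~\ref{thm:shallow}). In a bounded free space this obstruction is removed by sampling from a larger region (Corollary~\ref{cor:cube}).

We review earlier work in Section~\ref{sec:related}, prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and list open questions in Section~\ref{sec:discussion}.

\section{Related work}
\label{sec:related}
Planners for constrained systems usually take the low-dimensional structure as input. They project samples onto the constraint manifold~\cite{BSK11} or build an atlas of it~\cite{JP13}. Kingston et al.~\cite{KMK19} give a common framework with completeness guarantees. Bordalba et al.~\cite{BRP17} extend the atlas approach to dynamics, motivated in part by the inefficiency of sampling in the ambient space. Shkolnik and Tedrake~\cite{ST09} handle very high dimensions by moving the nearest-neighbor step to a given task space. The planner studied here receives no such information.

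The choice of sampling region is known to affect \rrt strongly. Yershova et al.~\cite{YJSL05} restrict it in order to avoid futile extensions near obstacles. We enlarge it, for a different reason: in high dimension, points near the mean of a distribution tend to be the nearest neighbors of most samples. In data analysis this effect is called hubness~\cite{RNI10}.

\subsection{Dimension in PC proofs for kinodynamic \rrt}
Completeness of \rrt depends on the extension rule, as shown by Kunz and Stilman~\cite{KS14}. For random controls and durations it was established in~\cite{KSLBH19}, building on the propagation estimates of Li et al.~\cite{LLB16}. The volume ratio of~\cite[Lemma~4]{KSLBH19} reappears, in dimension $d+1$, in the analysis of planning in the state-cost space~\cite{KGSBBH20}. Deshpande and How~\cite{DH26} recently obtained finite-sample guarantees for a different forward-propagating planner on differentially flat systems. Their bound for the pruned tree has the dimension of the flat state in the exponent. We know of no earlier bound for \rrt with ambient sampling that is independent of $d$.

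Our proof keeps the chain of growing balls from the corrected version of~\cite{KSLBH19} and replaces its nearest-neighbor lemma. The replacement is a small-ball estimate, and its ingredients have precedents. For Gaussian measures such estimates are obtained by combining \v{S}id\'ak's inequality~\cite{Sid67} with chaining~\cite{Tal93} or with Schauder expansions~\cite{Sto96}. We need non-Gaussian measures and off-center points, so in place of \v{S}id\'ak's inequality we use the rounding and entropy idea from discrepancy theory~\cite{Spe85}. Chaining over the chords of a manifold is also used to obtain dimension-free bounds for random projections~\cite{Cla08}.

\section{Probabilistic completeness of \rrt: Low-dimensional reachable sets}
\label{sec:upper}
Subsection~\ref{ssec:prelim} fixes the model. Subsection~\ref{ssec:nn} bounds the probability of selecting a vertex near a given one, and Subsection~\ref{ssec:pc} derives the completeness bound.

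\subsection{Preliminaries}
\label{ssec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\B_r(x)$ for the open Euclidean ball. Logarithms are natural.

Let $\F\subseteq\X\subseteq\dR^d$ be the free space and the state space, and let the control set $\dU\subset\dR^D$ be a convex body. The system is $\dot x=f(x,u)$, where on $\X\times\dU$
\[
\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|
\]
for some $K_x,K_u>0$. The start is $\xinit$ and the goal is $\Xgoal=\B_{\delta_{\mathrm{goal}}}(\xgoal)$. A trajectory $\pi$ has clearance $\delta_{\mathrm{clear}}$ if $\B_{\delta_{\mathrm{clear}}}(\pi(t))\subseteq\F$ for all $t$. A state is \emph{reachable} if it is the endpoint of a trajectory in $\F$ that starts at $\xinit$ and has a piecewise constant control.

Algorithm~\ref{alg:rrt} is the planner of~\cite{LK01,KSLBH19}, with the sampling distribution $\mu$ made explicit. In~\cite{KSLBH19}, $\mu$ is uniform on $\X$. All random draws are independent, and ties are broken arbitrarily. The algorithm succeeds once it has a vertex in $\Xgoal$.

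\begin{algorithm}
\caption{{\tt RRT}$(\xinit,\Xgoal,k,\Tprop,\dU,\mu)$}
\label{alg:rrt}
\begin{algorithmic}[1]
\State $\T\gets$ the tree with the single vertex $\xinit$
\For{$k$ iterations}
\State draw $\xrand$ from $\mu$
\State $\xnear\gets$ the vertex of $\T$ nearest to $\xrand$ in $\|\cdot\|$
\State draw $u\in\dU$ and $t\in[0,\Tprop]$ uniformly
\State apply $u$ for time $t$, starting at $\xnear$
\If{the trajectory stays in $\F$}
\State add its endpoint to $\T$ as a child of $\xnear$
\EndIf
\EndFor
\State \Return $\T$
\end{algorithmic}
\end{algorithm}

We assume that $\mu$ has a log-concave density on $\dR^d$. This covers Gaussians and uniform distributions on convex bodies. Let $\sigma^2$ be an upper bound on the variance of $\ip{\xrand}{e}$ over all unit vectors $e$. For the unit cube $\sigma^2=1/12$, whatever the dimension.

We use three standard facts. Marginals and convolutions of log-concave functions are log-concave~\cite{Pre73}. A real log-concave random variable $Z$ with standard deviation $\sigma_Z$ has density at most $1/\sigma_Z$, and it satisfies
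\begin{equation}
\Pr[\,|Z-\mathbf{E}Z|\ge t\sigma_Z\,]\le e^{1-t}\qquad(t\ge0);
\label{eq:tail}
\end{equation}
see~\cite[Section~5]{LV07} for the last two.

\begin{definition}[Tukey~\cite{Tuk75}]
The \emph{halfspace depth} of $v\in\dR^d$ is
\[
\depth(v)=\min_{\|e\|=1}\mu\{x:\ip{x-v}{e}\ge0\}.
\]
\end{definition}
\noindent The letter $\alpha>0$ will denote a lower bound on depth, and we put
\[
\kappa=\sigma\log(e/\alpha).
\]

It remains to say what a low-dimensional set is, in terms that do not involve $d$. Let $Q=[-1,1]^m$, $s\in[1,3]$ and $\ell=\lceil s\rceil-1$. For a $C^\ell$ map $\varphi:Q\to\dR^d$, let $[\varphi]_s$ be the least constant such that every partial derivative $\partial\varphi$ of order $\ell$ satisfies
\[
\|\partial\varphi(z)-\partial\varphi(z')\|\le[\varphi]_s\,|z-z'|^{s-\ell}.
\]
Let $\|\varphi\|_s$ be $[\varphi]_s$ plus the largest norm attained by a partial derivative of order between $1$ and $\ell$, if there are any. Thus $s=1$ corresponds to Lipschitz maps, and $s=2$ to maps with Lipschitz derivative.

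\begin{definition}
A set $\M\subset\dR^d$ is \emph{$(m,s,\Lambda)$-regular}, where $\Lambda\ge1$, if there are maps $\varphi_v:Q\to\dR^d$, one for each $v\in\M$, such that
\begin{enumerate}
\item $\varphi_v(0)=v$ and $\|\varphi_v\|_s\le\Lambda$;
\item $\|\varphi_v(z)-v\|\ge|z|/\Lambda$ for all $z\in Q$;
\item $\M\cap\B_{1/\Lambda}(v)\subseteq\varphi_v(Q)$;
\item $\M$ is covered by at most $\Lambda$ of the sets $\varphi_v(Q)$.
\end{enumerate}
\end{definition}
\noindent Condition 1 implies $\|\varphi_v(z)-\varphi_v(z')\|\le m\Lambda|z-z'|$.

For an example, suppose that a mechanism moves on a closed Riemannian $m$-manifold $M_0$, and that the simulator records $d$ functions $\phi_1,\dots,\phi_d$ of its state, each with $C^3$ norm at most $B$. Compare states by their root-mean-square difference, that is, represent them by $\Phi=d^{-1/2}(\phi_1,\dots,\phi_d)$. Assume that $\Phi$ shrinks no distance by more than a factor $B$. Composing $\Phi$ with normal coordinates on $M_0$ shows that $\Phi(M_0)$ is $(m,3,\Lambda)$-regular, with $\Lambda$ depending only on $M_0$ and $B$.

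\subsection{Nearest-neighbor selection}
\label{ssec:nn}
A sample $x$ is closer to $v$ than to $w$ exactly when
\begin{equation}
\ip{x-v}{w-v}<\tfrac12\|w-v\|^2.
\label{eq:closer}
\end{equation}
We want this to hold for all $w\in\M$ outside $\B_r(v)$ at once. These are infinitely many linear constraints on $x$, and three lemmas will bound the probability of meeting all of them.

The first lemma moves the mean of $\mu$ to $v$. Its first part is the known fact that halfspace depth is at most the zonoid depth of Koshevoy and Mosler~\cite{KM97}.

\begin{lemma}
\label{lem:depth}
Let $\depth(v)\ge\alpha$.
\begin{enumerate}
\item Some probability measure $\nu\le\mu/\alpha$ has mean $v$.
\item Every probability measure $\nu\le\mu/\alpha$, and $\mu$ in particular, satisfies, for all $a\ne0$ and $t\ge0$,
\[
\nu\{x:|\ip{x-v}{a}|\ge t\kappa\|a\|\}\le e^{2-t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
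The densities $d\nu/d\mu$ of these measures form a convex, weakly compact subset of $L^2(\mu)$. Hence their means form a compact convex set $Z$. If $v\notin Z$, there is a unit vector $e$ with $\ip{z-v}{e}<0$ for all $z\in Z$. However, $\mu$ conditioned on $\{\ip{x-v}{e}\ge0\}$ is at most $\mu/\alpha$, and its mean lies in this halfspace. This contradiction proves the first part.

For the second part let $\|a\|=1$, let $\bar x$ be the mean of $\mu$, and put $L=\log(e/\alpha)\ge1$. The set
\[
\{x:|\ip{x-\bar x}{a}|\ge|\ip{v-\bar x}{a}|\}
\]
contains a halfspace with $v$ on its boundary, so its measure is at least $\alpha$. By~\eqref{eq:tail}, $|\ip{v-\bar x}{a}|\le L\sigma=\kappa$. For $t\ge2$, a second use of~\eqref{eq:tail} bounds the probability in question by
\[
\alpha^{-1}e^{1-(t-1)L}=e^{L(2-t)}\le e^{2-t}.
\]
For $t<2$ there is nothing to prove.
\end{proof}

The second lemma assigns a cost to each linear constraint and shows that the costs add up. Define the nondecreasing function
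\[
\psi(t)=\begin{cases}50\,e^{-1/(4t)},&0<t\le1,\\ 50+\log t,&t>1,\end{cases}
\]
with $\psi(0)=0$. For a countable family $A$ of vectors in $\dR^d$ let
\[
\cost(A)=\sum_{a\in A}\psi(\kappa\|a\|).
\]
We say that $y\in\dR^d$ \emph{obeys} $A$ if $|\ip{y}{a}|\le1$ for all $a\in A$.

\begin{lemma}
\label{lem:slabs}
If $\depth(v)\ge\alpha$, then $\xrand-v$ obeys $A$ with probability at least $\alpha e^{-\cost(A)}$.
\end{lemma}
\begin{proof}
By continuity of measure we may assume that $A$ is finite, and we may discard zero vectors. Let $K$ be the convex set of vectors that obey $A$, and let $G(y)=\mu(y+K)$. The function $G$ is a convolution of log-concave functions, so it is log-concave. We must bound $G(v)$.

Let $J_a(x)=\lfloor\ip{x-v}{a}+\frac12\rfloor$, and partition $\dR^d$ according to the value of $(J_a)_{a\in A}$. The part $P(y)$ that contains $y$ is a subset of $y+K$. Take $\nu$ with mean $v$ from Lemma~\ref{lem:depth}, and let $Y$ have law $\nu$. Then $G(y)\ge\mu(P(y))\ge\alpha\,\nu(P(y))$. By Jensen's inequality and subadditivity of the Shannon entropy $\mathrm{H}$,
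\begin{align*}
\log G(v)&\ge\mathbf{E}\log G(Y)\ge\log\alpha+\mathbf{E}\log\nu(P(Y))\\
&\ge\log\alpha-\sum_{a\in A}\mathrm{H}(J_a(Y)).
\end{align*}

It remains to show $\mathrm{H}(J)\le\psi(t)$, where $J=J_a(Y)$ and $t=\kappa\|a\|$. Let $p_j=\Pr[J=j]$. For $j\ne0$, Lemma~\ref{lem:depth} gives $p_j\le e^{2-|j|/(2t)}$.

Suppose $t\le1$. We have $p_j\log(1/p_j)\le\sqrt{p_j}$, and $p_0\log(1/p_0)\le1-p_0\le\sum_{j\neq0}\sqrt{p_j}$. Hence
\[
\mathrm{H}(J)\le2\sum_{j\ne0}e^{1-|j|/(4t)}\le\frac{4e\cdot e^{-1/(4t)}}{1-e^{-1/4}}\le\psi(t).
\]
Suppose $t>1$. Then $\sum_je^{-|j|/t}\le3t$, and $\mathbf{E}|J|\le3t+\frac12$ by Lemma~\ref{lem:depth}. Gibbs' inequality with the weights $e^{-|j|/t}$ gives
\[
\mathrm{H}(J)\le\log(3t)+\mathbf{E}|J|/t\le\psi(t).\qedhere
\]
\end{proof}

The third lemma bounds the cost of controlling a whole $m$-dimensional patch.

\begin{lemma}
\label{lem:patch}
Let $s'\in[1,2]$ and $b>0$, and let $h:Q\to\dR^d$ satisfy $h(0)=0$ and $\|h\|_{s'}\le b$. There is a countable family $A$ with
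\[
\cost(A)\le C(\kappa b)^{m/s'}
\]
such that every $y$ that obeys $A$ satisfies $|\ip{y}{h(z)}|\le1$ for all $z\in Q$. The constant $C$ depends only on $m$.
\end{lemma}
\begin{proof}
For $j\ge0$ let $\Gamma_j=Q\cap2^{-j}\mathbb{Z}^m$, a grid with at most $3^m2^{jm}$ points. Let $h_j$ be the piecewise multilinear interpolant of $h$ on $\Gamma_j$, and let $h_{-1}=0$. Interpolation forms convex combinations of the values at the corners of a cell, and it reproduces affine maps. By Taylor's theorem (or the Lipschitz bound, if $s'=1$),
\[
\sup_Q\|h-h_j\|\le mb\,2^{-js'}.
\]
This also holds for $j=-1$. So the vectors $c_{j,z}=h(z)-h_{j-1}(z)$, for $z\in\Gamma_j$, have norm at most $4mb\,2^{-js'}$. The map $h_j-h_{j-1}$ is multilinear on each cell of $\Gamma_j$, so each of its values is a convex combination of the $c_{j,z}$.

Define the real number $j_0$ by $2^{j_0s'}=\kappa b$, and put $w_j=2^{-|j-j_0|/2}/7$, so that $\sum_jw_j\le1$. Let $A$ consist of all the vectors $c_{j,z}/w_j$. If $y$ obeys $A$, then on $Q$
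\[
|\ip{y}{h}|\le\sum_{j\ge0}|\ip{y}{h_j-h_{j-1}}|\le\sum_{j\ge0}w_j\le1.
\]
Writing $i=j-j_0$, we obtain
\[
\cost(A)\le3^m2^{j_0m}\sum_i2^{im}\,\psi\big(28m\,2^{-is'+|i|/2}\big).
\]
For $i\ge0$ the argument of $\psi$ is at most $28m\,2^{-i/2}$. Since $\psi(t)=O(t^{2m+2})$, the summand is $O(2^{-i})$. For $i<0$ the summand is $O(2^{-|i|}(1+|i|))$. The sum is therefore bounded in terms of $m$, and $2^{j_0m}=(\kappa b)^{m/s'}$.
\end{proof}

Together, the lemmas yield our replacement for~\cite[Lemma~4]{KSLBH19}.

\begin{theorem}
\label{thm:nn}
Let $\M$ be $(m,s,\Lambda)$-regular, let $v\in\M$ have depth at least $\alpha$, and let $0<r\le\frac12$. Put
\[
q(r)=\alpha\cdot\begin{cases}
r^m/C,&2<s\le3,\\
r^{C},&s=2,\\
\exp\big(-Cr^{-m(2-s)/s}\big),&1\le s<2,
\end{cases}
\]
for a suitable constant $C$ that depends only on $m,s,\Lambda$ and $\kappa$. With probability at least $q(r)$, every $w\in\M\setminus\B_r(v)$ satisfies
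\begin{equation}
|\ip{\xrand-v}{w-v}|\le\tfrac14\|w-v\|^2.
\label{eq:event}
\end{equation}
In particular, if $v$ is a vertex of a tree whose vertices lie in $\M$, then $\Pr[\xnear\in\B_r(v)]\ge q(r)$.
\end{theorem}
\begin{proof}
We construct a family $A$ such that~\eqref{eq:event} holds whenever $y=\xrand-v$ obeys $A$, and then apply Lemma~\ref{lem:slabs}. Implicit constants depend only on $m,s,\Lambda,\kappa$. Write $\Delta=\|w-v\|$.

\emph{Far points, $\Delta\ge1/\Lambda$.} Cover $\M$ by at most $\Lambda$ sets $\varphi_{v_i}(Q)$. For each $i$, put in $A$ the family that Lemma~\ref{lem:patch} gives for $h=8\Lambda^2(\varphi_{v_i}-v_i)$ and $s'=1$. If $v_i\ne v$, add also the vector of length $8\Lambda(1+m\Lambda^2)$ in the direction of $v_i-v$. The total cost is $O(1)$.

If $w\in\varphi_{v_i}(Q)$, then $\|v_i-v\|\le\Delta+m\Lambda\le(1+m\Lambda^2)\Delta$. Therefore
\[
|\ip{y}{w-v_i}|+|\ip{y}{v_i-v}|\le\frac1{8\Lambda^2}+\frac{\Delta}{8\Lambda}\le\frac{\Delta^2}4.
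\]

\emph{Near points, $r\le\Delta<1/\Lambda$.} Now $w=\varphi(z)$, where $\varphi=\varphi_v$ and $r/(m\Lambda)\le|z|\le\Lambda\Delta$. Expand $\varphi$ at $0$ to order $\ell$:
\[
w-v=P_1(z)+P_2(z)+E(z).
\]
Here $P_1$ is the linear term, taken as zero if $s=1$, and $P_2$ is the quadratic term, taken as zero if $s\le2$. We make the inner product of $y$ with each of the three terms at most $\Delta^2/12$ in absolute value.

If $s>1$, add the $m$ vectors $(12m\Lambda/r)\,\partial_i\varphi(0)$. Then
\[
|\ip{y}{P_1(z)}|\le\frac{|z|\,r}{12\Lambda}\le\frac{\Delta^2}{12},
\]
at a cost of at most $m\log(1/r)+O(1)$.

If $s>2$, add the $m^2$ vectors $6m^2\Lambda^2\,\partial_i\partial_j\varphi(0)$. Then $|\ip{y}{P_2(z)}|\le|z|^2/(12\Lambda^2)\le\Delta^2/12$, at a cost of $O(1)$.

For the remainder, let $\lambda$ range over the numbers $2^{-j}$, $j=0,1,\dots$, that are at least $r/(m\Lambda)$, and put
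\[
h_\lambda(z')=48\Lambda^2\lambda^{-2}E(\lambda z'),\qquad z'\in Q.
\]
The map $E$ and its derivatives up to order $\ell$ vanish at $0$, and $[E]_s\le\Lambda$. Hence $\|h_\lambda\|_{s'}=O(\lambda^{s-2})$ for $s'=\min\{s,2\}$. Add the family of Lemma~\ref{lem:patch} for each $h_\lambda$. One of the values of $\lambda$ satisfies $\lambda/2<|z|\le\lambda$, and it gives
\[
|\ip{y}{E(z)}|\le\frac{\lambda^2}{48\Lambda^2}\le\frac{|z|^2}{12\Lambda^2}\le\frac{\Delta^2}{12}.
\]

Altogether,
\[
\cost(A)\le m\log\frac1r+O\Big(1+\sum_\lambda\lambda^{m(s-2)/s'}\Big).
\]
The sum is $O(1)$ for $s>2$, $O(\log(1/r))$ for $s=2$, and $O(r^{-m(2-s)/s})$ for $s<2$. This gives the stated $q(r)$. The last assertion follows from~\eqref{eq:closer}.
\end{proof}

\begin{remark}
\label{rem:sharp}
Take $\mu$ uniform on $[-1,1]^d$ and $v=0$, and let $e_i$ be the coordinate vectors. A sample is closer to $v$ than to all of $\pm re_1,\dots,\pm re_m$ with probability $(r/2)^m$. So the exponent $m$ is optimal, even for flat sets. The set $\{0,e_1,\dots,e_N\}$ is $(1,3,N+1)$-regular, and $v$ is its point nearest to the sample with probability $(3/4)^N$. So the constant for $s>2$ must be at least exponential in $\Lambda$.
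\end{remark}

\subsection{Probabilistic completeness proof}
\label{ssec:pc}
Let $\pi$ be a trajectory from $\xinit$ to $\xgoal$ with positive clearance and speed at most $S>0$. As in~\cite{KSLBH19}, suppose that it consists of $n$ pieces of equal duration $\tau\le\Tprop$, with a constant control on each. Define
\begin{gather*}
\delta=\min\{\delta_{\mathrm{clear}},\delta_{\mathrm{goal}},1\},\qquad
r=\frac{\delta\,e^{-K_xn\tau}}{4n},\\
\rho=\frac{\min\{\tau,r/S\}}{\Tprop}\cdot\min\Big\{1,\frac{r}{K_u\tau\diam\dU}\Big\}^{D}.
\end{gather*}
We use the Gr\"onwall estimate of~\cite[Lemma~2]{KSLBH19}. If two trajectories start at distance $\Delta x$ and have constant controls at distance $\Delta u$, then their distance at time $t$ is at most
\begin{equation}
e^{K_xt}(\Delta x+K_ut\,\Delta u).
\label{eq:gronwall}
\end{equation}
None of these quantities involves $d$, and neither does the main result.

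\begin{theorem}
\label{thm:pc}
Suppose that the reachable states lie in an $(m,s,\Lambda)$-regular set $\M$, and that every point within distance $\delta$ of $\pi$ has depth at least $\alpha$. Let $p=q(r)\rho$. Then \rrt fails to reach $\Xgoal$ in $k$ iterations with probability at most
\[
2^ne^{-pk/2},
\]
and the expected number of iterations until it succeeds is at most $n/p$.
\end{theorem}
\begin{proof}
For $0\le i\le n$ let $x_i=\pi(i\tau)$ and $r_i=3ir\,e^{K_xi\tau}$. Then $r_0=0$, $r_n=3\delta/4$, and
\[
e^{K_x\tau}(r_i+2r)+r\le r_{i+1}.
\]
The \emph{stage} of the tree is the largest $i$ for which some vertex $v$ satisfies $\|v-x_i\|\le r_i$. It never decreases, and at stage $n$ the tree has a vertex in $\Xgoal$. We show that at any stage $i<n$, whatever the past, the next iteration raises the stage with probability at least $p$.

The vertex $v$ lies in $\M$ and has depth at least $\alpha$. By Theorem~\ref{thm:nn}, with probability at least $q(r)$ we have $\|\xnear-x_i\|\le r_i+r$. Let $u_i$ be the control of $\pi$ on $[i\tau,(i+1)\tau]$. Independently of $\xrand$, with probability at least $\rho$ the control and the duration satisfy
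\[
\|u-u_i\|\le\frac{r}{K_u\tau},\qquad\tau-\min\{\tau,r/S\}\le t\le\tau.
\]
Here we used that, for $0<c\le1$, the convex body $\dU$ contains $u_i+c(\dU-u_i)$, which has relative volume $c^D$.

Suppose that both events occur. By~\eqref{eq:gronwall}, as long as the new trajectory is in $\F$, it is within $e^{K_x\tau}(r_i+2r)<\delta$ of the corresponding point of $\pi$. Hence it never leaves $\F$. Moreover $\|\pi(i\tau+t)-x_{i+1}\|\le r$, so its endpoint is within $r_{i+1}$ of $x_{i+1}$.

The number of iterations until success is thus stochastically dominated by a sum of $n$ independent geometric variables with mean $1/p$. If $X_k$ is binomial with parameters $k$ and $p$, the failure probability is at most
\[
\Pr[X_k<n]\le2^n\,\mathbf{E}\,2^{-X_k}=2^n(1-p/2)^k\le2^ne^{-pk/2}.\qedhere
\]
\end{proof}

With the other parameters fixed we have $r=\Theta(\delta)$ and $\rho=\Theta(\delta^{D+1})$, which gives the table in the introduction. The depth hypothesis can be enforced without knowing $\pi$ or $\M$.

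\begin{corollary}
\label{cor:cube}
Suppose that $\F\subseteq\B_R(x_c)$ and that the reachable states lie in an $(m,s,\Lambda)$-regular set. If $\mu$ is uniform on $x_c+[-8R,8R]^d$, then the conclusion of Theorem~\ref{thm:pc} holds with $\alpha=1/4$ and $\sigma=5R$.
\end{corollary}
\begin{proof}
Let $\mu$ be uniform on $x_c+[-L,L]^d$. For a unit vector $e$, the variable $\ip{\xrand-x_c}{e}$ is symmetric and log-concave, with standard deviation $L/\sqrt3$. Its density is at most $\sqrt3/L$, so
\begin{equation}
\depth(v)\ge\tfrac12-\sqrt3\,\|v-x_c\|/L.
\label{eq:cube}
\end{equation}
Take $L=8R$. Points within $\delta$ of $\pi$ have $\|v-x_c\|\le R$.
\end{proof}

In the root-mean-square example of Subsection~\ref{ssec:prelim}, the reachable set has bounded radius, while each coordinate ranges over an interval of length $O(d^{-1/2})$. There the corollary stretches the natural sampling box by a factor of order $\sqrt d$.

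The reachable states need not lie exactly on $\M$. Small deviations in arbitrary directions are tolerated for a long time.

\begin{corollary}
\label{cor:thick}
In Theorem~\ref{thm:pc}, assume only that every reachable state is within distance $\eps$ of a point of $\M$, where $0<\eps\le r/20$. Then the bound on the failure probability holds with $p=q(r/2)\rho/2$, for all
\[
k\le\tfrac1{15}\,q(r/2)\exp\big(r^2/(16\kappa\eps)\big).
\]
\end{corollary}
\begin{proof}
Let $v$ be the vertex in the proof of Theorem~\ref{thm:pc}, and let $y=\xrand-v$. Translate $\M$ by at most $\eps$ so that it contains $v$. Each vertex can then be written as $w+\xi$, with $w\in\M$ and $\|\xi\|\le2\eps\le r/10$. There are at most $k$ vertices. By Lemma~\ref{lem:depth}, the probability that $|\ip{y}{\xi}|>r^2/8$ for one of them is at most
\[
k\exp\big(2-r^2/(16\kappa\eps)\big)\le q(r/2)/2.
\]
So with probability at least $q(r/2)/2$ this does not happen, and~\eqref{eq:event} holds outside $\B_{r/2}(v)$. A vertex $w+\xi$ at distance $\Delta\ge r$ from $v$ has $0.9\Delta\le\|w-v\|\le1.1\Delta$, and hence
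\[
\ip{y}{w+\xi-v}\le\tfrac14(1.1\Delta)^2+\tfrac18r^2<\tfrac12\Delta^2.
\]
Thus $\xnear\in\B_r(v)$, and the proof of Theorem~\ref{thm:pc} applies.
\end{proof}

For $s\ge2$, a deviation $\eps$ of a small constant times $\delta^2/\log(1/\delta)$ therefore leaves enough iterations to succeed with probability at least $1/2$.

\section{Lower bounds for \rrt: Depth and smoothness}
\label{sec:lower}
Subsection~\ref{ssec:shallow} shows that Theorem~\ref{thm:pc} needs a depth hypothesis. Subsection~\ref{ssec:rough} shows that the weaker bounds for $s\le2$ reflect the behavior of the algorithm.

\subsection{Shallow solutions}
\label{ssec:shallow}
Let $\F=\X=\B_1(0)$ and $\xinit=0$. For a unit vector $e$ consider the system $\dot x=ue$ with $\dU=[-1,1]$. Put $\xgoal=e/2$ and $\delta_{\mathrm{goal}}=\Tprop=1/8$. The reachable set is a segment, which is $(1,3,1)$-regular. The control $u=1$ gives a solution with four pieces and clearance $1/2$.

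\begin{theorem}
\label{thm:shallow}
On this problem \rrt succeeds within $k$ iterations with probability at most $k\,\mu\{\ip{x}{e}\ge1/8\}$. In particular:
\begin{enumerate}
\item for every $\mu$ there is a direction $e$ for which this probability is at most $k\cdot\depth(\xinit)$;
\item it is at most $k\exp(-d/128)$ if $\mu$ is uniform on $\X$;
\item it is at most $k\exp(-d/128)$ if $e=d^{-1/2}(1,\dots,1)$ and $\mu$ is uniform on the axis-parallel bounding box of the reachable set.
\end{enumerate}
\end{theorem}
\begin{proof}
A vertex in the goal has the form $te$ with $t>3/8$, so its parent is $t'e$ with $t'>1/4$. A sample that selects this parent is at least as close to it as to the root. By~\eqref{eq:closer} this requires $\ip{\xrand}{e}\ge t'/2>1/8$, and a union bound gives the main claim.

For item 1, choose the direction that attains the depth of $\xinit$. For item 2, the cap $\{\ip{x}{e}\ge1/8\}$ of $\X$ lies in a ball of radius $(1-1/64)^{1/2}$, so its relative volume is at most $\exp(-d/128)$. For item 3, $\ip{\xrand}{e}$ is the average of $d$ independent uniform variables on $[-1,1]$, and Hoeffding's inequality gives the same bound.
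\end{proof}

By Corollary~\ref{cor:cube}, sampling from $[-8,8]^d$ solves the same problem in an expected number of iterations that is bounded by an absolute constant.

\subsection{Rough reachable sets}
\label{ssec:rough}
We now let the solution lie at the center of the sampling region. The reachable set will carry many tiny bumps around the start, each in its own coordinate direction. Once the tree has a vertex on every bump, the vertices near the start are almost never selected again.

\begin{theorem}
\label{thm:rough}
Fix $m\ge2$ and $s\in[1,2]$, and if $s=2$ fix also $\gamma>0$. There are constants $\Lambda,c>0$ such that for every sufficiently small $\delta$ there is a problem with the following properties.
\begin{enumerate}
\item $\F=\X=[-1,1]^d$, $\mu$ is uniform on $\X$, $d\le\delta^{-m-1}$, and $\Tprop\le\delta^{-3}$.
\item The hypotheses of Theorem~\ref{thm:pc} hold with these $m,s,\Lambda,\delta$, with $n=\tau=S=1$, $\alpha=1/4$ and $\dU=[-1,1]^{3m+2}$, and with $K_x,K_u$ depending only on $m$.
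\item With probability at least $1/2$, \rrt needs more than $\exp(c\,\delta^{-m(2-s)/s})$ iterations if $s<2$, and more than $\delta^{-\gamma}$ iterations if $s=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eps=8\delta$ and $R=\eps^{-1/3}$. We assume throughout that $\eps$ is small enough, and implicit constants depend only on $m$. Choose a set $\Sigma$ of scales and an integer $g$ as follows.
\begin{itemize}
\item If $s<2$, let $\Sigma=\{1\}$ and $g=\lceil\eps^{-(2-s)/s}\rceil$.
\item If $s=2$, let $\Sigma$ consist of the powers of two in $[1,R]$, and let $g$ be a constant with $g^m\ge8(\gamma+1)$.
\end{itemize}
In both cases $g\le2/\eps$.

\emph{The set $\M$.} Write $w\in\dR^m$ for the first $m$ coordinates of a state, and let $z=w/\eps$. For $\lambda\in\Sigma$ and $\omega\in\{\pm1\}^m$ consider the block
\[
S_{\lambda,\omega}=\{z:2\lambda\le\omega_iz_i\le3\lambda\text{ for all }i\}.
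\]
The blocks are disjoint. Divide each into $g^m$ equal subcubes. This gives $N=2^mg^m\,\#\Sigma\le\eps^{-m-1}$ subcubes in all, and we let $d=m+N$.

Fix a smooth function $\beta:\dR^m\to[0,1]$ that is supported in $\{|z|<\frac12\}$ and equals $1$ on $\{|z|\le\frac14\}$. If the $j$th subcube has center $c_j$ and belongs to a block of scale $\lambda_j$, put
\[
H_j(w)=h_j\,\beta\big(g(z-c_j)/\lambda_j\big),\qquad h_j=18m\,\eps^2\lambda_j^2\le\tfrac12.
\]
The $j$th \emph{plateau} is the cube $|z-c_j|\le\lambda_j/(4g)$, on which $H_j=h_j$. Let $H=(H_1,\dots,H_N)$, and let $\M$ be the graph of $H$ over $[-1,1]^m$.

The components of $H$ have disjoint supports. So its first derivatives have norm $O(\eps g\max\Sigma)=O(1)$, and its second derivatives have norm $O(g^2)$. Interpolating between these two bounds gives
\[
[H]_s=O\big((\eps\max\Sigma)^{2-s}g^s\big).
\]
This is $O(1)$ for $s<2$ and $O(g^2)$ for $s=2$. The maps $w'\mapsto(w+w',H(w+w'))$, $w'\in Q$, now show that $\M$ is $(m,s,\Lambda)$-regular, with $\Lambda$ independent of $\delta$.

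\emph{The system.} We use the coordinates
\[
\zeta=(z_1-z_2^2,\,z_2,\dots,z_m).
\]
The change from $z$ to $\zeta$ preserves volume. Let $D=3m+2$, $u^*=(1,0,\dots,0)\in\dU$, and $\theta(u)=\max\{0,1-|u-u^*|/\eps\}$. Fix a smooth function $\chi\ge0$ that is supported in $\{|\zeta|\le\frac13\}$ and equals $\frac14$ on $\{|\zeta|\le\frac14\}$. The dynamics are
\begin{equation}
\dot\zeta=\eps^2(u_1-1,u_2,\dots,u_m)+\theta(u)\chi(\zeta)\,e_1.
\label{eq:zeta}
\end{equation}
Equivalently, $\dot w=V_0+V_1$, where
\begin{align*}
V_0&=\eps^3(u_1-1,u_2,\dots,u_m)+2\eps^2w_2u_2\,e_1,\\
V_1&=\eps\,\theta(u)\chi(\zeta)\,e_1.
\end{align*}
The Jacobian $H'$ vanishes wherever $V_1\ne0$. Hence the vector field
\[
f(x,u)=\big(V_0+V_1,\;H'(w)V_0\big)
\]
preserves the graph of $H$. On $\X\times\dU$, the field $V_1$ is $O(1)$-Lipschitz in both arguments, while $V_0$ and its first derivatives are $O(\eps^2)$. Since $H'$ is $O(1)$ and its derivatives are $O(\eps^{-2})$, we get $K_x,K_u=O(1)$.

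Let $\xinit=0$, $\xgoal=(\eps/4)e_1$, $\delta_{\mathrm{goal}}=\delta$ and $\Tprop=14R^2/\eps^2$. The reachable states lie in $\M$. The control $u^*$ leads from $\xinit$ to $\xgoal$ in time $1$, along a segment. By~\eqref{eq:cube}, the depth is at least $1/4$ within distance $\delta$ of this segment. This proves items 1 and 2.

Call a vertex \emph{central} if it has $|\zeta|\le\frac12$. Such a vertex has $|z|\le1$ and $H=0$. Call a control \emph{fast} if $\theta(u)>0$. A random control is fast with probability at most $\eps^D$. We prove item 3 in three steps.

\emph{Step 1: success requires a fast control at a central vertex.} Under a fast control, the first term of~\eqref{eq:zeta} moves each coordinate by at most $\eps^3\Tprop=14\eps^{1/3}<\frac16$. So from a vertex that is not central, the trajectory does not meet the support of $\chi$. It follows that $\zeta_1$ cannot increase along an edge, unless a fast control is applied at a central vertex. Until that happens, all vertices have $\zeta_1\le0$. A state in the goal has $z_1>\frac18$ and $|z_2|<\frac18$, and hence $\zeta_1>0$.

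\emph{Step 2: the plateaus are occupied first.} In the coordinates $\zeta$, all blocks lie in the box
\[
W=[-12R^2,-1]\times[-3R,3R]^{m-1}.
\]
Suppose that a central vertex is selected. With probability $1/4$ we have $t\ge\Tprop/2$ and $|u_D|\ge\frac12$. Given such $t$ and $u_D$, the control is not fast, and $\zeta$ moves along a segment. Its endpoint is uniform in a cube of side $2\eps^2t\in[14R^2,28R^2]$, and this cube contains $W$. If the endpoint is in $W$, then $|w|\le21\eps R^2<1$ all along the trajectory, so the new vertex is added.

Each plateau has volume at least $(2g)^{-m}\ge(\eps/4)^m$. So each expansion of a central vertex places a vertex on a given plateau with probability at least
\[
\tfrac14\big(\eps/(112R^2)\big)^m\ge\eps^{2m}.
\]
Summing over the successive expansions of central vertices, a fast control is used at one of them while this plateau is still empty with probability at most
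\[
\sum_{i\ge0}(1-\eps^{2m})^i\eps^D=\eps^{D-2m}.
\]
The probability that this happens for some plateau is at most $N\eps^{D-2m}\le\eps$.

\emph{Step 3: occupied plateaus hide the central vertices.} Suppose that every plateau carries a vertex. Let $y=\xrand$, and let $\omega$ be the vector of signs of $y_1,\dots,y_m$. Take a subcube $j$ of a block $S_{\lambda,\omega}$ with this $\omega$. Let $b$ be a vertex on its plateau, and let $a$ be any central vertex. Then $y_i(b_i-a_i)\ge0$ for $i\le m$, and
\[
\|b\|^2\le9m\eps^2\lambda^2+h_j^2\le h_j.
\]
Therefore
\begin{align*}
\|y-a\|^2-\|y-b\|^2&\ge2\ip{y}{b-a}-\|b\|^2\\
&\ge h_j(2y_{m+j}-1).
\end{align*}
A central vertex can thus be selected only if $y_{m+j}\le\frac12$ for all the $g^m\,\#\Sigma$ indices $j$ of this kind. The coordinates of $y$ are independent, so this has probability $(3/4)^{g^m\#\Sigma}$.

By the three steps, the probability of success within $k$ iterations is at most
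\[
\eps+k\,(3/4)^{g^m\#\Sigma}.
\]
If $s<2$, then $g^m\ge\eps^{-m(2-s)/s}$. If $s=2$, then $\#\Sigma\ge\frac13\log_2(1/\eps)$, and so $(3/4)^{g^m\#\Sigma}\le\eps^{g^m/8}\le\eps^{\gamma+1}$. Item 3 follows in both cases.
\end{proof}

In these problems $\rho$ is at least a fixed power of $\delta$, with an exponent that depends only on $m$. For $s<2$, Theorems~\ref{thm:pc} and~\ref{thm:rough} therefore show that the expected number of iterations on them is $\exp(\Theta(\delta^{-m(2-s)/s}))$. Propagating repeatedly from the root would solve the same problems in at most $1/\rho$ attempts on average. The superpolynomial cost is due to nearest-neighbor selection.

\section{Discussion}
\label{sec:discussion}
Our bounds count iterations. The work in one iteration still grows with $d$. The constants are large, and by Remark~\ref{rem:sharp} they cannot be polynomial in $\Lambda$. For small $d$ the bound of~\cite{KSLBH19} may well be the better one. Enlarging the sampling region raises the depth but also raises $\sigma$, and it would be useful to study this trade-off in experiments.

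Several questions about sharpness remain. Theorem~\ref{thm:rough} uses $m\ge2$ and a propagation time that grows with $1/\delta$. We do not know the optimal bounds for $m=1$, or for bounded $\Tprop$. For $s=2$ we have not determined how the degree of the polynomial depends on the curvature. For $s>2$ we have shown that the exponent $m$ in the selection bound is optimal, but we make no such claim for the exponent $m+D+1$ of the running time.

Theorem~\ref{thm:nn} does not depend on how the vertices were generated. It applies to any planner that selects nearest neighbors of log-concave samples and keeps its vertices on a regular set. It does not apply to the geometric \rrt, whose steps toward the samples leave such a set. Finally, a system with few controls and a bounded time horizon has a reachable set of limited complexity even when no regular set contains it. It would be interesting to know what bounds independent of $d$ hold under this assumption alone.

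\begin{thebibliography}{99}

\bibitem{LK01}
S.~M. LaValle and J.~J. Kuffner, ``Randomized kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~20, no.~5, pp. 378--400, 2001.

\bibitem{KSLBH19}
M.~Kleinbort, K.~Solovey, Z.~Littlefield, K.~E. Bekris, and D.~Halperin, ``Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation,'' \emph{IEEE Robotics and Automation Letters}, vol.~4, no.~2, 2019. Corrected version: arXiv:1809.07051.

\bibitem{BSK11}
D.~Berenson, S.~Srinivasa, and J.~J. Kuffner, ``Task space regions: A framework for pose-constrained manipulation planning,'' \emph{Int. J. Robotics Res.}, vol.~30, no.~12, pp. 1435--1460, 2011.

\bibitem{JP13}
L.~Jaillet and J.~M. Porta, ``Path planning under kinematic constraints by rapidly exploring manifolds,'' \emph{IEEE Trans. Robotics}, vol.~29, no.~1, pp. 105--117, 2013.

\bibitem{KMK19}
Z.~Kingston, M.~Moll, and L.~E. Kavraki, ``Exploring implicit spaces for constrained sampling-based planning,'' \emph{Int. J. Robotics Res.}, vol.~38, pp. 1151--1178, 2019.

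\bibitem{BRP17}
R.~Bordalba, L.~Ros, and J.~M. Porta, ``Kinodynamic planning on constraint manifolds,'' arXiv:1705.07637, 2017.

\bibitem{ST09}
A.~Shkolnik and R.~Tedrake, ``Path planning in 1000+ dimensions using a task-space Voronoi bias,'' in \emph{ICRA}, 2009.

\bibitem{YJSL05}
A.~Yershova, L.~Jaillet, T.~Sim\'eon, and S.~M. LaValle, ``Dynamic-domain RRTs: Efficient exploration by controlling the sampling domain,'' in \emph{ICRA}, 2005, pp. 3856--3861.

\bibitem{RNI10}
M.~Radovanovi\'c, A.~Nanopoulos, and M.~Ivanovi\'c, ``Hubs in space: Popular nearest neighbors in high-dimensional data,'' \emph{J. Machine Learning Res.}, vol.~11, pp. 2487--2531, 2010.

\bibitem{KS14}
T.~Kunz and M.~Stilman, ``Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete,'' in \emph{WAFR}, 2014, pp. 233--244.

\bibitem{LLB16}
Y.~Li, Z.~Littlefield, and K.~E. Bekris, ``Asymptotically optimal sampling-based kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~35, no.~5, pp. 528--564, 2016.

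\bibitem{KGSBBH20}
M.~Kleinbort, E.~Granados, K.~Solovey, R.~Bonalli, K.~E. Bekris, and D.~Halperin, ``Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space,'' in \emph{ICRA}, 2020. arXiv:1909.05569.

\bibitem{DH26}
S.~A. Deshpande and J.~P. How, ``Dispersive forward tree search for optimal control: Coverage, complexity, and computation,'' arXiv:2608.26314, 2026.

\bibitem{Sid67}
Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, pp. 626--633, 1967.

\bibitem{Tal93}
M.~Talagrand, ``New Gaussian estimates for enlarged balls,'' \emph{Geom. Funct. Anal.}, vol.~3, pp. 502--526, 1993.

\bibitem{Sto96}
W.~Stolz, ``Some small ball probabilities for Gaussian processes under nonuniform norms,'' \emph{J. Theoret. Probab.}, vol.~9, pp. 613--630, 1996.

\bibitem{Spe85}
J.~Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol.~289, pp. 679--706, 1985.

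\bibitem{Cla08}
K.~L. Clarkson, ``Tighter bounds for random projections of manifolds,'' in \emph{Symposium on Computational Geometry}, 2008, pp. 39--48.

\bibitem{Pre73}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp. 335--343, 1973.

\bibitem{LV07}
L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol.~30, no.~3, pp. 307--358, 2007.

\bibitem{Tuk75}
J.~W. Tukey, ``Mathematics and the picturing of data,'' in \emph{Proc. International Congress of Mathematicians}, vol.~2, 1975, pp. 523--531.

\bibitem{KM97}
G.~Koshevoy and K.~Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Ann. Statist.}, vol.~25, no.~5, pp. 1998--2017, 1997.

\end{thebibliography}
\end{document}
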